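# Two-Sided Adaptive Friction and Instance-Optimal Regret on Spectral-Norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive friction has been proposed as a substitute for adaptive learning rates. We extend it to matrix parameters by damping the momentum from the left and from the right, with frictions driven by the row and column kinetic energies. When every gradient kick $G_t$ is fully dissipated, the trace of the accumulated friction equals $\mathbb E\|\sum_t\epsilon_tG_t\|_*$ up to absolute constants, where the $\epsilon_t$ are random signs. In online convex optimization over a set of spectral diameter $D$, this gives regret at most $10D\,\mathbb E\|\sum_t\epsilon_tG_t\|_*$ for every gradient sequence. On spectral-norm balls, no algorithm improves this by more than a factor of 20 over the sign changes of any given sequence. Shampoo and one-sided Shampoo can be worse by powers of the dimension.

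These results use the exact damping flow. For spectral-norm balls and bounded gradients, a closed-form variant has the same guarantee up to constants and an additive term independent of the horizon. We also prove a stochastic convergence rate with momentum retained, for smooth convex objectives whose global minimizer is feasible, and a dimension-free martingale inequality for the nuclear norm.

## 1 Introduction

Gradients in neural network training vary widely in scale from one direction to another. AdaGrad [5], Adam [18] and Shampoo [6] respond by adapting learning rates. Karoni, Rajpal, Leimkuhler and Stoltz [1] adapt the friction instead. In each coordinate, their iKFAD dynamics reads

$$
\dot x_i=p_i,\qquad \dot p_i=-\partial_if(x)-(\gamma+\xi_i)p_i,\qquad \dot\xi_i=p_i^2/\rho-\alpha\xi_i. \tag{1}
$$

It is competitive with Adam in their experiments, including at $\gamma=0$. Their convergence theorems rely on $\gamma>0$ and strong convexity. They leave open what the friction learns, and whether friction can do anything that learning-rate methods have not done.

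We study these questions for a weight matrix $X\in\mathbb R^{m\times n}$. Write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. In round $t$, an algorithm chooses $X_t$ in a compact convex set $\mathcal X$ and then receives a gradient $G_t$. Its regret is

$$
\mathrm{Reg}_T=\max_{X^*\in\mathcal X}\sum_{t=1}^T\langle G_t,X_t-X^*\rangle .
$$

If $\mathcal X$ is the unit spectral-norm ball and a fixed sequence is given independent uniform signs $\epsilon_t$, every algorithm has expected regret

$$
\mathcal R(G)=\mathbb E\Big\|\sum_t\epsilon_tG_t\Big\|_* .
$$

We call an algorithm *instance-optimal* if its regret is always within an absolute constant of this benchmark. Diagonal AdaGrad has the corresponding property on a cube.

To see what is needed for matrices, define

$$
\mathcal N(G)=\min_{G_t=G_t'+G_t''}\ \operatorname{tr}\Big(\sum_tG_t'G_t'^{\top}\Big)^{1/2}+\operatorname{tr}\Big(\sum_tG_t''^{\top}G_t''\Big)^{1/2}.
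$$

The noncommutative Khintchine inequality of Lust-Piquard and Pisier [11], with the constant of Haagerup and Musat [12], states that

$$
\mathcal R(G)\le\mathcal N(G)\le\sqrt3\,\mathcal R(G). \tag{2}
$$

(The real rectangular case follows from the complex square case by padding, compressing and taking real parts.)

The bound for one-sided Shampoo [7, 8] corresponds to the choice $G_t''=0$. For $n\times n$ matrices, both one-sided choices can exceed the minimum by a factor of order $\sqrt n$. The difficulty is that the best splitting of $G_t$ depends on gradients that have not yet been seen. We show that a matrix version of (1) attains $\mathcal N(G)$ up to a constant without computing any splitting.

## 2 Methodology

For positive semidefinite $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{n\times n}$, let $\Xi=A\oplus B$ be the operator $Y\mapsto AY+YB$. Put $\|Y\|_\Xi^2=\langle Y,\Xi Y\rangle$, so that

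$$
\|Y\|_\Xi^2\le(\operatorname{tr}A+\operatorname{tr}B)\,\|Y\|_{\rm op}^2. \tag{3}
$$

We use $\Xi$ as the friction. The *damping flow* is

$$
\dot P=-AP-PB,\qquad \dot A=2PP^\top,\qquad \dot B=2P^\top P. \tag{4}
$$

The damping sub-step of (1) conserves $p_i^2+\rho\xi_i^2$. The flow (4) conserves the whole spectrum of

$$
H=\begin{pmatrix}A&P\\P^\top&-B\end{pmatrix},
$$

and it converges to a state with $P=0$ (Lemma 1).

Let $D>0$ bound the diameter of $\mathcal X$ in spectral norm. Following the splitting approach of [1], we compose three sub-steps.

- **Kick.** Receive $G_t$ at the current position $X_t$, and set $P\leftarrow P-G_t$.
- **Stop.** Let $A^+,B^+$ be the limits under (4), and let $\Xi^+=A^+\oplus B^+$. Replace $(X,P,A,B)$ by $(X^+,0,A^+,B^+)$, where
$$
X^+\in\operatorname*{argmin}_{Y\in\mathcal X}\Big\{-\langle P,Y\rangle+\frac1{2D}\|Y-X\|_{\Xi^+}^2\Big\}. \tag{5}
$$
Ties are broken by least Frobenius norm.
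- **Flight.** Follow (4), together with $\dot X=DP$, for time $h$. If $X$ is on or reaches the boundary of $\mathcal X$, end the flight there with a Stop.

Without the constraint, (5) is the point where the particle would come to rest under the constant friction $\Xi^+$.

We call the sequence Kick–Flight *Matrix Kinetic Friction Adaptive Descent (MKFAD)*, and the sequence Kick–Stop *overdamped MKFAD*. Both start from any $X_1\in\mathcal X$ with $P$, $A$ and $B$ zero. We write $A_t,B_t$ for the frictions after round $t$.

For $m=n=1$, MKFAD is a rescaled splitting of (1) with $\gamma=\alpha=0$, $D=2\sqrt\rho$ and time step $\delta t=\sqrt{Dh}$. The overdamped scheme is then scalar AdaGrad, since $A_t^2=B_t^2=\sum_{s\le t}G_s^2$.

We obtain a closed-form scheme by freezing the friction while each kick decays. Start from a linear damping $A_0=\gamma I$, $B_0=0$, let $P(s)=e^{-sA_{t-1}}G_te^{-sB_{t-1}}$, and set

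$$
A_t=A_{t-1}+2\int_0^\infty PP^\top ds,\qquad B_t=B_{t-1}+2\int_0^\infty P^\top P\,ds. \tag{6}
$$

In eigenbases of $A_{t-1}$ and $B_{t-1}$, with eigenvalues $a_i,b_j$ and $G_t=(g_{ij})$, the increments are

$$
(\Delta A)_{ik}=\sum_j\frac{2g_{ij}g_{kj}}{a_i+a_k+2b_j},\qquad(\Delta B)_{jl}=\sum_i\frac{2g_{ij}g_{il}}{b_j+b_l+2a_i}.
$$

On the spectral-norm ball of radius $r$, the position is also explicit. Take $X_1=0$ and

$$
X_{t+1}=-r\left[\operatorname{polar}\begin{pmatrix}A_t&\sum_{s\le t}G_s\\0&B_t\end{pmatrix}\right]_{12}. \tag{7}
$$

Here $\operatorname{polar}$ replaces each nonzero singular value by 1, and the subscript selects the upper right block. A round needs two eigendecompositions and one polar factor. This is $O((m+n)^3)$ work, the same order as Shampoo.

## 3 Related Work

Kinetic friction for optimization was introduced in [2] and made coordinatewise in [1]. Rajpal and Leimkuhler [3] compress the entrywise friction to rank one. They prove algebraic rates at $\gamma=0$ for deterministic, strongly convex, continuous-time problems. Matrix-valued thermostats have been used in sampling [4]. The flow (4) is a double-bracket flow of the kind studied by Brockett [13] and Wegner [14].

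Xie et al. [7] and An et al. [8] improved the original Shampoo bound to $O\big(D\operatorname{tr}(\sum_tG_tG_t^\top)^{1/2}\big)$ by preconditioning on one side. The framework of [7] uses preconditioners from a matrix algebra, which Kronecker sums $A\oplus B$ do not form. Jiang et al. [9] obtain the one-sided bound by smoothing the nuclear norm. Our rule (7) is a two-sided version of their augmented-matrix construction.

Foster, Rakhlin and Sridharan [10] proposed empirical Rademacher complexity as a regret benchmark and linked it to martingale inequalities. Their general method needs a Burkholder function. It pays the unconditionality (UMD) constant of the norm, which grows with the dimension for the nuclear norm. To our knowledge, no earlier algorithm attains $\mathcal R(G)$ within an absolute constant.

## 4 Theoretical Results

We first identify the friction learned by the overdamped scheme and deduce its regret. We then treat the closed-form scheme and stochastic gradients.

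### 4.1 Overdamped MKFAD Convergence Analysis

**Theorem 1.** *For every sequence $G_1,\dots,G_T\in\mathbb R^{m\times n}$, the frictions of overdamped MKFAD satisfy*

$$
\tfrac14\mathcal R(G)\le\operatorname{tr}A_T=\operatorname{tr}B_T\le2\sqrt2\,\mathcal N(G)\le5\,\mathcal R(G).
$$

**Theorem 2.** *Let $\mathcal X$ be compact and convex, with spectral diameter at most $D$. For every $T$ and every gradient sequence, overdamped MKFAD satisfies*

$$
\mathrm{Reg}_T\le4\sqrt2\,D\,\mathcal N(G)\le10\,D\,\mathcal R(G).
$$

*Conversely, let $\mathcal X$ be the spectral-norm ball of diameter $D$. For every algorithm and every sequence $G$, some sequence $(\pm G_t)$ forces expected regret at least $\frac12D\,\mathcal R(G)$.*

*Proof.* See Appendix B for both theorems. The main tool is the Lyapunov function of Appendix A.2. ∎

The method also competes with every fixed preconditioner chosen in hindsight. Indeed, for any positive definite operator $\mathcal H$ on $\mathbb R^{m\times n}$, the Cauchy–Schwarz inequality gives

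$$
\mathcal R(G)\le\max_{\|Y\|_{\rm op}\le1}\|Y\|_{\mathcal H}\,\Big(\sum_t\|G_t\|_{\mathcal H^{-1}}^2\Big)^{1/2}.
$$

For a product of balls, one per layer, both bounds of Theorem 2 add over the layers.

**Corollary 1.** *For integrable martingale differences $d_t\in\mathbb R^{m\times n}$ and uniform signs $\epsilon_t$ independent of them and of each other,*

$$
\mathbb E\Big\|\sum_td_t\Big\|_*\le20\;\mathbb E\Big\|\sum_t\epsilon_td_t\Big\|_* .
$$

*Proof.* On the unit ball, $\mathrm{Reg}_T=\sum_t\langle d_t,X_t\rangle+\|\sum_td_t\|_*$. The first sum has mean zero because $X_t$ is bounded and predictable. Apply Theorem 2 with $D=2$. ∎

This is the $L^1$ form of Garling's one-sided randomization property, $\mathrm{UMD}^-$, with a dimension-free constant. The commutative case is due to Garling [16]. We do not know of an earlier proof for the nuclear norm.

### 4.2 Convergence Analysis of the Closed-Form Scheme

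**Theorem 3.** *Let $\mathcal X$ be the spectral-norm ball of radius $r$, let $\gamma>0$, and assume $\|G_t\|_{\rm op}\le\gamma/4$ for all $t$. Then the scheme (6)–(7) satisfies*

$$
\mathrm{Reg}_T\le16\,r\,\mathcal N(G)+r\gamma m\le28\,r\,\mathcal R(G)+r\gamma m .
$$

*Proof.* See Appendix C. ∎

After transposing we may assume $m\le n$. The additive term is then twice the largest possible regret of a single round.

### 4.3 Convergence with Stochastic Gradients

Let $\mathbb E_t$ condition on the past and on the current query point. An adapted sequence of random matrices $N_t$ has *level* $\sigma$ if it has an adapted splitting $N_t=N_t'+N_t''$ with

$$
\mathbb E_tN_t'N_t'^\top\preceq\Sigma_1,\qquad\mathbb E_tN_t''^\top N_t''\preceq\Sigma_2,\qquad\operatorname{tr}\Sigma_1^{1/2}+\operatorname{tr}\Sigma_2^{1/2}\le\sigma
$$

for fixed $\Sigma_1,\Sigma_2$. One-sided analyses correspond to $N_t''=0$.

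The next theorem keeps the momentum between rounds. It holds for every flight time, and the algorithm needs no knowledge of the noise, the smoothness or the horizon.

**Theorem 4.** *Let $\mathcal X$ be as in Theorem 2. Let $f$ be convex and differentiable on $\mathbb R^{m\times n}$, with a global minimizer $X^*\in\mathcal X$. Assume that, for some $\Lambda_1,\Lambda_2\succ0$ and all $X,Y$,*

$$
f(X+Y)\le f(X)+\langle\nabla f(X),Y\rangle+\tfrac12\|Y\|^2_{\Lambda_1\oplus\Lambda_2}.
$$

*Let $G_t=\nabla f(X_t)+N_t$, where $\mathbb E_tN_t=0$ and $N_t$ has level $\sigma$. Put $\ell_q=\operatorname{tr}\Lambda_1^q+\operatorname{tr}\Lambda_2^q$. There is an absolute constant $C$ such that, for every $h>0$, the average $\bar X_T$ of the MKFAD iterates satisfies*

$$
\mathbb Ef(\bar X_T)-f(X^*)\le C\left(\frac{D\sigma}{\sqrt T}+\frac{D^2\ell_1+D^{3/2}h^{-1/2}\ell_{1/2}}{T}\right).
$$

*Proof.* See Appendix D.1. ∎

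For nonconvex objectives we use the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [17].

**Corollary 2.** *Let $f\in C^1$ with $f(X_0)-\inf f\le\Delta$, and suppose the stochastic gradients are unbiased and themselves have level $\sigma$. For $\delta>0$, the conversion applied to overdamped MKFAD uses $KN$ gradients and returns $N$ points $W_i$, within spectral distance $\delta$ of a common point, with*

$$
\mathbb E\Big\|\frac1N\sum_{i=1}^N\nabla f(W_i)\Big\|_*\le\frac{\Delta}{K\delta}+\frac{13\sigma}{\sqrt N}.
$$

*Proof.* See Appendix D.2. ∎

## 5 MKFAD versus Shampoo: Importance of Two-Sided Friction

The gap in Section 1 occurs for the algorithms themselves, as well as for their upper bounds. Let $\mathcal X$ be the unit spectral-norm ball, and consider

$$
X_{t+1}=\Pi_t\big(X_t-\eta L_t^{-a}G_tR_t^{-b}\big),\qquad L_t=I+\sum_{s\le t}G_sG_s^\top,\qquad R_t=I+\sum_{s\le t}G_s^\top G_s .
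$$

Here $X_1=0$, and $\Pi_t$ is any map into $\mathcal X$ that fixes its points. Shampoo has $(a,b)=(\frac14,\frac14)$. One-sided Shampoo has $(\frac12,0)$ or $(0,\frac12)$. Other positive multiples of $I$ in the initialization reduce to this case by rescaling the gradients.

**Proposition 1.** *Let $m=n=k+1\ge2$ and $\bar\eta>0$. There is a gradient sequence on which overdamped MKFAD has regret at most $34\sqrt k$, while for every $\eta\in(0,\bar\eta]$ Shampoo has regret at least $k^{7/8}/2$ and one-sided Shampoo has regret at least $k/2$.*

*Proof.* See Appendix E. ∎

The sequence has large fluctuations in one row and one column, followed by a weak signal in the remaining block. A sum of left and right frictions damps that row and that column while leaving the rest lightly damped.

## 6 Conclusion

Two-sided kinetic friction measures the Rademacher complexity of a gradient sequence in one deterministic pass, up to absolute constants. Using this friction to move the weights gives instance-optimal regret on spectral-norm balls, which Shampoo and one-sided Shampoo do not achieve.

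**Limitations and Future Work.** We treat a matrix extension of iKFAD with $\alpha=0$, so the results do not cover the forgetting rates tuned in [1], or cubic damping. Except for Theorem 3, the algorithms use the exact flow (4) and the constrained step (5). A scheme with the same guarantees that retains momentum and uses only matrix products remains to be found. We report no experiments.

## A Dynamical Properties of MKFAD

### A.1 The Damping Flow

**Lemma 1.** *If $A(0),B(0)\succeq0$, the flow (4) exists for all $s\ge0$ and preserves the spectrum of $H$. The norm $\|P\|$ decreases to zero, and $A,B$ increase to limits $A^+,B^+$ with equal gains in trace. For every $Y$ with $\|Y\|_{\rm op}\le1$,*

$$
\langle Y,P(0)\rangle-\tfrac12\|Y\|^2_{\Xi(0)}\le\operatorname{tr}A^+-\operatorname{tr}A(0). \tag{8}
$$

*Proof.* Block multiplication gives $\dot H=\Omega H-H\Omega$, where

$$
\Omega=\begin{pmatrix}0&P\\-P^\top&0\end{pmatrix}
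$$

is skew-symmetric. Thus $H$ evolves by orthogonal conjugation and stays bounded. The increasing matrices $A,B$ therefore converge, and $\operatorname{tr}\dot A=\operatorname{tr}\dot B=2\|P\|^2$ is integrable. Since $\frac d{ds}\|P\|^2=-2\|P\|_\Xi^2\le0$, we have $P\to0$. Hence $\operatorname{tr}A^++\operatorname{tr}B^+=\|H(0)\|_*$.

Pair $H(0)$ with the orthogonal matrix

$$
\begin{pmatrix}(I-YY^\top)^{1/2}&Y\\Y^\top&-(I-Y^\top Y)^{1/2}\end{pmatrix}.
$$

Using $\sqrt{1-u}\ge1-u$ on $[0,1]$ gives

$$
\|H(0)\|_*\ge2\langle Y,P(0)\rangle+\operatorname{tr}A(0)+\operatorname{tr}B(0)-\|Y\|^2_{\Xi(0)},
$$

which is (8). ∎

### A.2 A Nuclear-Norm Lyapunov Function

Fix any matrix $V_1$ with $m$ rows and any matrix $V_2$ with $n$ columns. Put $Q=\sqrt2P$ and define

$$
\mathbf A=\begin{pmatrix}V_1&A\end{pmatrix},\qquad\mathbf B=\begin{pmatrix}B\\V_2\end{pmatrix},\qquad M=\begin{pmatrix}\mathbf A&Q\\0&\mathbf B\end{pmatrix},
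$$

$$
\mathcal W(A,B,P)=\|M\|_*-\operatorname{tr}A-\operatorname{tr}B .
$$

Pairing $M$ with the contraction that has identities in the positions of $A$ and $B$ shows that $\mathcal W\ge0$. Write

$$
U=\operatorname{polar}(M)=\begin{pmatrix}U_1&Z\\ *&U_2\end{pmatrix}.
$$

**Lemma 2.** *The quantity $\mathcal W+\frac12\operatorname{tr}A$ is nonincreasing along (4). Moreover, at every state,*

$$
\|\mathbf A^\top Z\|^2+\|Z\mathbf B^\top\|^2\le\|Q\|^2. \tag{9}
$$

*Proof.* We first prove (9), a form of the Araki–Yamagami inequality [15]. Let

$$
\mathcal M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad\text{so that}\qquad|\mathcal M|=\begin{pmatrix}UM^\top&0\\0&M^\top U\end{pmatrix}.
$$

Let $\Pi$ be the coordinate projection onto the indices of the rows and columns of $\mathbf A$. In an eigenbasis of $\mathcal M$, the inequality $\big||\mu_i|-|\mu_j|\big|\le|\mu_i-\mu_j|$ gives $\|[|\mathcal M|,\Pi]\|^2\le\|[\mathcal M,\Pi]\|^2=2\|Q\|^2$. The symmetric matrices $UM^\top$ and $M^\top U$ have upper right blocks $Z\mathbf B^\top$ and $\mathbf A^\top Z$. The left side is therefore twice the left side of (9).

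In terms of $Q$, the flow is $\dot Q=-AQ-QB$, $\dot A=QQ^\top$, $\dot B=Q^\top Q$. The function $s\mapsto\|M(s)\|_*$ is locally Lipschitz. Wherever it is differentiable, its derivative is $\langle U,\dot M\rangle$, because $\|M(s')\|_*\ge\langle U(s),M(s')\rangle$ with equality at $s'=s$.

Let $J_1=(0\ \ I_m)$ and $J_2=(I_n\ \ 0)^\top$ have the shapes of $\mathbf A$ and $\mathbf B$. Then

$$
\langle U,\dot M\rangle=\langle U_1^\top Q,J_1^\top Q\rangle+\langle QU_2^\top,QJ_2^\top\rangle-\langle Q,AZ+ZB\rangle. \tag{10}
$$

Define

$$
E_1=(J_1-U_1)^\top Q,\qquad E_2=Q(J_2-U_2)^\top,
$$

$$
\Theta=\tfrac12\big(\|E_1\|^2+\|E_2\|^2+\|Z^\top Q\|^2+\|QZ^\top\|^2\big).
$$

Since $U_1U_1^\top+ZZ^\top\preceq I$,

$$
2\langle U_1^\top Q,J_1^\top Q\rangle=\|Q\|^2+\|U_1^\top Q\|^2-\|E_1\|^2\le2\|Q\|^2-\|Z^\top Q\|^2-\|E_1\|^2 .
$$

The second term of (10) is treated in the same way, using $Z^\top Z+U_2^\top U_2\preceq I$. The first two terms therefore sum to at most $2\|Q\|^2-\Theta$.

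For the third term, take the upper right block of the identity $UM^\top U=M$:

$$
U_1\mathbf A^\top Z+ZQ^\top Z+Z\mathbf B^\top U_2=Q .
$$

Also $AZ+ZB=J_1\mathbf A^\top Z+Z\mathbf B^\top J_2$. Subtracting and pairing with $Q$ gives

$$
\langle Q,AZ+ZB\rangle=\|Q\|^2-\operatorname{tr}(Q^\top ZQ^\top Z)+\langle E_1,\mathbf A^\top Z\rangle+\langle E_2,Z\mathbf B^\top\rangle .
$$

The trace is bounded by both $\|Z^\top Q\|^2$ and $\|QZ^\top\|^2$, hence by their mean. By (9) and Young's inequality, the last two terms sum to at least $-\frac12(\|E_1\|^2+\|E_2\|^2+\|Q\|^2)$. Thus

$$
\langle Q,AZ+ZB\rangle\ge\tfrac12\|Q\|^2-\Theta .
$$

The two occurrences of $\Theta$ cancel in (10), leaving $\langle U,\dot M\rangle\le\frac32\|Q\|^2$. Since $\operatorname{tr}\dot A=\operatorname{tr}\dot B=\|Q\|^2$, we obtain $\dot{\mathcal W}\le-\frac12\operatorname{tr}\dot A$ almost everywhere. ∎

### A.3 The Effect of a Kick

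**Lemma 3.** *Let $\hat A,\hat B\succeq0$ satisfy $\hat A^2\preceq\mathbf A\mathbf A^\top$ and $\hat B^2\preceq\mathbf B^\top\mathbf B$, with $\hat\Xi=\hat A\oplus\hat B$ invertible. Replacing $Q$ by $Q+E$ increases $\|M\|_*$ by at most $\langle Z,E\rangle+\|E\|^2_{\hat\Xi^{-1}}$.*

*Proof.* Put $Y=\hat\Xi^{-1}E$, so that $E$ is the average of $2\hat AY$ and $2Y\hat B$. Let $M'$ be $M$ with $Q$ replaced by $Q+2\hat AY$. For $\Gamma=(MM^\top+\varepsilon I)^{1/2}$,

$$
\|M'\|_*\le\tfrac12\operatorname{tr}\Gamma+\tfrac12\operatorname{tr}(M'^\top\Gamma^{-1}M').
$$

Let $\mathcal A=\operatorname{diag}(\hat A,0)$. We have $MM^\top\succeq\mathcal A^2$. Operator monotonicity of the square root gives $\Gamma\succeq\mathcal A$, and so $\mathcal A\Gamma^{-1}\mathcal A\preceq\mathcal A$. Expand the last trace and let $\varepsilon\to0$, using $\Gamma^{-1}M\to U$:

$$
\|M'\|_*\le\|M\|_*+2\langle Z,\hat AY\rangle+2\langle Y,\hat AY\rangle .
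$$

The transposed argument treats $2Y\hat B$. Average the two bounds and use convexity of the norm. ∎

We will also use that, for $A_*,B_*\succ0$ and $\Xi_*=A_*\oplus B_*$,

$$
\|G'+G''\|^2_{\Xi_*^{-1}}\le\langle G',A_*^{-1}G'\rangle+\langle G'',G''B_*^{-1}\rangle. \tag{11}
$$

Indeed, the left side is $\max_Y\{2\langle G'+G'',Y\rangle-\|Y\|^2_{\Xi_*}\}$, and maximizing its two halves separately gives the right side.

## B Overdamped MKFAD Convergence Analysis

**Lemma 4.** *For either version of MKFAD, let $a$ be the trace of $A$ after $T$ rounds followed by one additional Stop. Then $\mathrm{Reg}_T\le2Da$.*

*Proof.* Fix $X^*\in\mathcal X$ and set

$$
\mathcal G=\frac1{2D}\|X-X^*\|_\Xi^2+\langle X-X^*,P\rangle .
$$

A Kick lowers $\mathcal G$ by $\langle G_t,X_t-X^*\rangle$. During a Flight, (3) gives

$$
\dot{\mathcal G}=\frac1{2D}\|X-X^*\|^2_{\dot\Xi}+D\|P\|^2\le\tfrac32D\operatorname{tr}\dot A .
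$$

At a Stop, first-order optimality in (5) gives

$$
\frac1{2D}\|X^+-X^*\|^2_{\Xi^+}\le\frac1{2D}\|X-X^*\|^2_{\Xi^+}-\frac1{2D}\|X^+-X\|^2_{\Xi^+}+\langle P,X^+-X^*\rangle .
$$

Since $\Xi^+\succeq\Xi$, it follows that

$$
\mathcal G^+-\mathcal G\le\frac1{2D}\|X-X^*\|^2_{\Xi^+-\Xi}+\Big[\langle P,X^+-X\rangle-\frac1{2D}\|X^+-X\|^2_{\Xi}\Big].
$$

Each of the two terms is at most $D(\operatorname{tr}A^+-\operatorname{tr}A)$. For the first use (3), and for the second use (8) with $Y=(X^+-X)/D$. Finally, $\mathcal G$ starts at zero and is nonnegative after a Stop. Summing its changes proves the claim. ∎

**Proof of Theorems 1 and 2.** Fix a splitting $G_t=G_t'+G_t''$ that attains $\mathcal N(G)$. Let $\mathcal W_t$ be the Lyapunov function whose fixed blocks hold the *future* gradients:

$$
V_1=\sqrt2\,\big(G'_{t+1}\ \cdots\ G'_T\big),\qquad V_2=\sqrt2\,\big(G''^\top_{t+1}\ \cdots\ G''^\top_T\big)^\top .
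$$

Put $w_t=\mathcal W_t(A_t,B_t,0)$. Then $w_0=\sqrt2\,\mathcal N(G)$ and $w_T=0$.

Just after the Kick of round $t$, the matrix in $\mathcal W_t$ is

$$
\begin{pmatrix}V_1&A_{t-1}&-\sqrt2G_t'\\0&0&0\\0&0&0\end{pmatrix}+\begin{pmatrix}0&0&-\sqrt2G_t''\\0&0&B_{t-1}\\0&0&V_2\end{pmatrix}.
$$

Up to signs and permutations, the two summands are the two diagonal blocks of the matrix defining $w_{t-1}$. The triangle inequality gives $\mathcal W_t(A_{t-1},B_{t-1},-G_t)\le w_{t-1}$. Applying Lemma 2 on $[0,\infty)$,

$$
w_t+\tfrac12(\operatorname{tr}A_t-\operatorname{tr}A_{t-1})\le w_{t-1}.
$$

Hence $\operatorname{tr}A_T\le2\sqrt2\,\mathcal N(G)$, and $\operatorname{tr}B_T=\operatorname{tr}A_T$ by Lemma 1. In Lemma 4 we have $a=\operatorname{tr}A_T$, since $P=0$ after each round. Together with (2), this proves all the upper bounds. The argument is pathwise, so the gradients may be chosen adaptively.

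For the lower bounds, present $(\epsilon_tG_t)$ to any algorithm on the ball of diameter $D$. Since $X_t$ is independent of $\epsilon_t$, the expected regret is $\frac12D\mathcal R(G)$. This proves the converse in Theorem 2. The flow (4) is invariant under $P\mapsto-P$, so $A_T$ does not depend on the signs. Lemma 4 then gives $\frac12D\mathcal R(G)\le2D\operatorname{tr}A_T$. ∎

## C Convergence Analysis of the Closed-Form Scheme

**Proof of Theorem 3.** Let $\Xi_t=A_t\oplus B_t$. By (6),

$$
c_t:=\|G_t\|^2_{\Xi_{t-1}^{-1}}=2\int_0^\infty\|P\|^2ds=\operatorname{tr}\Delta A=\operatorname{tr}\Delta B .
$$

Let $\Phi_t$ be the nuclear norm of the block matrix in (7). Lemma 3 with empty $V_1,V_2$, followed by the triangle inequality for the friction increments, gives

$$
\Phi_t\le\Phi_{t-1}-\langle G_t,X_t\rangle/r+3c_t .
$$

Since $\Phi_0=\gamma m$ and $\Phi_T\ge\|\sum_tG_t\|_*$, we get $\mathrm{Reg}_T\le r\gamma m+3r\sum_tc_t$. It remains to show that $\sum_tc_t\le\frac{16}3\mathcal N(G)$.

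Fix $A_*,B_*\succ0$. In round $t$, set

$$
\bar A=(A_t^2+A_*^2)^{1/2},\qquad\bar B=(B_t^2+B_*^2)^{1/2},\qquad C_1=\bar A^{-1}A_t,\qquad C_2=B_t\bar B^{-1}.
$$

The matrices $C_1,C_2$ are contractions, and $\bar\Xi=\bar A\oplus\bar B$ dominates both $\gamma I$ and $\Xi_*$. With $Y(s)=\bar\Xi^{-1}P(s)$,

$$
\frac12\frac d{ds}\langle P,Y\rangle=-\|P\|^2+\langle\bar AY,(I-C_1)P\rangle+\langle Y\bar B,P(I-C_2)\rangle+\langle Y,(\Xi_t-\Xi_{t-1})P\rangle .
$$

We use three estimates.

- Since $\langle\bar AY,Y\bar B\rangle\ge0$, we have $\|\bar AY\|^2+\|Y\bar B\|^2\le\|P\|^2$.
- Since $C_1$ is a contraction, $\|(I-C_1)P\|^2\le2\langle P,(I-C_1)P\rangle$, and likewise for $C_2$.
- Since $\|P(s)\|_{\rm op}\le\frac\gamma4e^{-\gamma s}$, both friction increments have spectral norm at most $\gamma/16$. The last term is therefore at most $\|P\|^2/8$.

Young's inequality now gives

$$
\frac12\frac d{ds}\langle P,Y\rangle\le-\frac38\|P\|^2+\langle P,(I-C_1)P\rangle+\langle P,P(I-C_2)\rangle .
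$$

Integrating over $s\ge0$ and doubling,

$$
\tfrac38c_t\le\|G_t\|^2_{\Xi_*^{-1}}+\langle I-C_1,\Delta A\rangle+\langle I-C_2,\Delta B\rangle .
$$

The function $\psi(A)=\|(A_*\ \ A)\|_*-\operatorname{tr}A$ is convex and has subgradient $C_1-I$ at $A_t$. Thus $\langle I-C_1,\Delta A\rangle\le\psi(A_{t-1})-\psi(A_t)$. On positive semidefinite matrices, $0\le\psi\le\operatorname{tr}A_*$. The same holds for $B$, so

$$
\tfrac38\sum_tc_t\le\operatorname{tr}A_*+\operatorname{tr}B_*+\sum_t\|G_t\|^2_{\Xi_*^{-1}} .
$$

For an optimal splitting, take $A_*^2=\varepsilon I+\sum_tG_t'G_t'^\top$ and $B_*^2=\varepsilon I+\sum_tG_t''^\top G_t''$. Apply (11) and let $\varepsilon\to0$. The resulting bound is $2\mathcal N(G)$, as required. ∎

## D Convergence with Stochastic Gradients

### D.1 Proof of Theorem 4

Let $F=\mathbb E\sum_t\big(f(X_t)-f(X^*)\big)$, and let $a$ be as in Lemma 4. The norm $\|H\|_*$ changes only at Kicks, so $a\le\sum_t\|G_t\|_*$ is integrable. Convexity and Lemma 4 give $F\le2D\,\mathbb Ea$.

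Use $\mathcal W$ with $V_1=A_*$ and $V_2=B_*$, where $\kappa=144D$ and

$$
A_*^2=T\Sigma_1+\kappa^2\Lambda_1^2+\frac\kappa h\Lambda_1,\qquad B_*^2=T\Sigma_2+\kappa^2\Lambda_2^2+\frac\kappa h\Lambda_2 .
$$

Let $P_t$ and $Z_t$ be the values of $P$ and $Z$ just before the Kick of round $t$. Both are predictable. By Lemmas 2 and 3,

$$
\frac a2\le\operatorname{tr}A_*+\operatorname{tr}B_*+\sum_t\Big(-\sqrt2\langle Z_t,G_t\rangle+2\|G_t\|^2_{\Xi_*^{-1}}\Big). \tag{12}
$$

Put $\Upsilon=A_*^2\oplus B_*^2$. By (9), $\|Z_t\|^2_\Upsilon\le2\|P_t\|^2$. Either $P_t=0$, or the preceding Flight lasted the full time $h$ with $\|P\|\ge\|P_t\|$ throughout. Hence $h\sum_t\|Z_t\|_\Upsilon^2\le a$.

Write $g_t=\nabla f(X_t)$. The conditional expectation of the summand in (12) is at most

$$
\frac h4\|Z_t\|_\Upsilon^2+\frac2h\|g_t\|^2_{\Upsilon^{-1}}+2\|g_t\|^2_{\Xi_*^{-1}}+2\,\mathbb E_t\|N_t\|^2_{\Xi_*^{-1}} .
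$$

Let $\Lambda=\Lambda_1\oplus\Lambda_2$. Minimizing the smoothness bound over $Y$ gives $\|g_t\|^2_{\Lambda^{-1}}\le2(f(X_t)-f(X^*))$. Since $\Upsilon\succeq(\kappa/h)\Lambda$ and $\Xi_*\succeq\kappa\Lambda$, the two middle terms total at most $8(f(X_t)-f(X^*))/\kappa$.

By (11), together with $A_*\succeq(T\Sigma_1)^{1/2}$ and $B_*\succeq(T\Sigma_2)^{1/2}$, the last term is at most $2\sigma/\sqrt T$. Bounding $\operatorname{tr}A_*+\operatorname{tr}B_*$ by subadditivity of the trace of the square root, (12) becomes

$$
\frac{\mathbb Ea}4\le3\sigma\sqrt T+\kappa\ell_1+\sqrt{\kappa/h}\;\ell_{1/2}+\frac{8F}\kappa .
$$

Combining this with $F\le2D\,\mathbb Ea$ gives

$$
F\le15D\Big(3\sigma\sqrt T+144D\ell_1+12\sqrt{D/h}\;\ell_{1/2}\Big).
$$

Divide by $T$ and apply Jensen's inequality. ∎

### D.2 Proof of Corollary 2

Use $K$ epochs of $N$ rounds. In each epoch, restart overdamped MKFAD on the ball of radius $r=\delta/N$, and call its iterates $Y_t$. Set $X_t=X_{t-1}+Y_t$. Evaluate $G_t$ at $W_t=X_{t-1}+u_tY_t$, with independent $u_t$ uniform on $[0,1]$. Then $\mathbb E[f(X_t)-f(X_{t-1})]=\mathbb E\langle G_t,Y_t\rangle$.

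Within an epoch, Theorem 2 gives

$$
\sum_t\langle G_t,Y_t\rangle\le-r\Big\|\sum_tG_t\Big\|_*+8\sqrt2\,r\,\mathcal N(G).
$$

Concavity of $\operatorname{tr}(\cdot)^{1/2}$ gives $\mathbb E\mathcal N(G)\le\sigma\sqrt N$. Centering the two parts of $G_t$ separately, it also gives $\mathbb E\|\sum_t(G_t-\nabla f(W_t))\|_*\le\sigma\sqrt N$.

Sum over the epochs, divide by $rNK=K\delta$, and note that $8\sqrt2+1<13$. Return the query points of a uniformly chosen epoch. They lie within $\delta$ of its starting point. ∎

## E Comparison with Shampoo

**Proof of Proposition 1.** Index rows and columns by $0,\dots,k$. Let $E_{ij}$ be the matrix units and $J=\operatorname{diag}(0,I_k)$. The sequence has two phases.

1. For each of the $2k$ matrices $E\in\{E_{0j},E_{j0}:1\le j\le k\}$, present $N$ pairs $(\theta E,-\theta E)$, where $2N\theta^2=1$.
2. Present $N$ copies of $\mu J$, where $N\mu^2=1/k$.

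Choose $N$ so large that $\bar\eta\theta\sqrt{2k}\le\frac14$ and $N\mu\ge1$.

Assign the multiples of $E_{j0}$ to $G''$ and all other gradients to $G'$. This gives $\mathcal N(G)\le3\sqrt k$, so Theorem 2 bounds the regret of overdamped MKFAD by $24\sqrt{2k}\le34\sqrt k$.

For the Shampoo methods we compare with $X^*=-J$. The matrices $L_t,R_t$ are diagonal throughout.

In the first phase, each entry of $X_t$ is an alternating sum of nonincreasing terms of size at most $\eta\theta$. Hence $\|X_t\|_{\rm op}\le\frac14$ and $\Pi_t$ is inactive. A pair at entry $(i,j)$ contributes $\eta\theta^2L_{ii}^{-a}R_{jj}^{-b}$ to the regret. The diagonal entries of $L_t$ and $R_t$ are at most $k+1$ at index $0$ and at most $2$ elsewhere. This phase therefore contributes at least $\eta k^{3/4}/\sqrt2$ for Shampoo, and at least $\eta k/(2\sqrt2)$ for one-sided Shampoo.

In the second phase, the diagonal entries of $X_t$ start at zero and fall by at most $\eta\mu$ per round. For at least $\min\{N,1/(2\eta\mu)\}$ rounds they remain at least $-\frac12$, with $\Pi_t$ inactive. Each such round contributes at least $\mu k/2$. Later rounds contribute nonnegative amounts, because $X^*$ minimizes $\langle J,\cdot\rangle$ on $\mathcal X$. This phase contributes at least $\min\{k/2,\,k/(4\eta)\}$.

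Adding the phases and applying the arithmetic–geometric mean inequality gives regret at least $k^{7/8}/2$ for Shampoo and at least $k/2$ for one-sided Shampoo. ∎
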